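# Unbiased and Proper Distribution Estimates in Randomized Experiments: The Cost in Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression adjustment estimates a potential outcome distribution without bias, but the estimate can decrease and can leave $[0,1]$. We ask how much variance reduction survives if the estimator must be both exactly unbiased and *proper*, meaning a distribution function in every sample. Arm sizes are held fixed throughout. We first construct such an estimator from any cross-fitted learner, and show that it is asymptotically efficient when the learner is consistent. We then determine the cost of the two requirements for a continuous outcome. The cost is the integrated variance in excess of the oracle adjustment, when the estimator may, like the oracle, be tuned to the true law. For an arm with $m$ units and limiting share $\pi_w\in(0,1)$, it equals $(1-\pi_w)\chi^2/(2m^3)+o(m^{-3})$ whenever the chi-squared information $\chi^2$ between covariates and outcome is finite. For every law with a continuous outcome, we prove finite-sample bounds that match up to a factor depending only on the arm's share. The worst-case order is $m^{-2}$.

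## 1. Introduction

The distributional analysis of a randomized experiment starts from an estimate of the outcome distribution in each arm. The empirical distribution function has two useful finite-sample properties. It is unbiased, so averaging over many experiments leaves no systematic error. It is also proper, so its bin probabilities are nonnegative and it can be inverted or sampled from. However, it ignores the covariates.

Byambadalai, Oka and Yasui (2024), henceforth BOY, reduce its variance by adding a correction built from cross-fitted distribution regressions. Their estimator keeps unbiasedness but is not proper: between two consecutive observed outcomes it follows the correction, which can move in either direction. Sorting or truncating the estimate generally introduces bias. Either property alone is therefore compatible with full variance reduction. This paper determines what happens when both are required.

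Consider an arm containing $m$ of the $n$ units, with $\pi=m/n$ converging in $(0,1)$. Suppose that its outcome distribution $F$ is continuous and that $\chi^2<\infty$. We prove that
$$
\inf_{T\text{ unbiased and proper}}\int \operatorname{Var}T(y)\,dF(y)
=\frac{1}{6m}-\frac{(1-\pi)\xi}{6m}+\frac{(1-\pi)\chi^2}{2m^3}+o(m^{-3}). \tag{1}
$$
The first term is the integrated variance of the empirical distribution function. The second is the oracle gain of BOY, where $\xi\in[0,1]$ measures how well the covariates predict the outcome. The third is the cost of requiring both properties.

There are three contributions. First, we give a post-processing of cross-fitted regression adjustment that is unbiased and proper for every learner and every outcome distribution. Second, we prove lower bounds over all unbiased and proper estimators. For continuous outcomes, the oracle version of our construction matches them, up to a factor depending on $\pi$ in finite samples and with the exact constant in (1). Third, we identify where the restriction matters at first order: a bin whose expected count tends to zero admits no variance reduction in the limit, whatever the covariates.

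Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the estimator, Section 5 the matching bounds, and Section 6 two consequences. Section 7 concludes. All proofs are in the Appendix.

## 2. Related Work

**Regression Adjustment.** Holding data out is an established route to exactly unbiased adjustment (Mickey, 1959; Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018). The resulting estimators need not respect the range of the parameter. Tan (2010) obtains boundedness together with asymptotic efficiency for means. The optimality of the oracle among unbiased estimators, which we record in Lemma 3.2, is classical in survey sampling (Godambe and Joshi, 1965).

**Distributional Treatment Effects.** BOY and Oka et al. (2024) develop adjustment by distribution regression, and Byambadalai et al. (2025) establish its semiparametric efficiency. The related survey estimator of Rao, Kovar and Mantel (1990) also fails to be proper. Known remedies include rearrangement (Chernozhukov, Fernández-Val and Galichon, 2009) and empirical likelihood weights (Chen and Wu, 2002). The closest recent work is Lou et al. (2026), who use empirical likelihood to obtain proper adjusted distributions in experiments. We know of no earlier estimator that is proper, exactly unbiased and efficient, and no earlier determination of the cost of combining the first two properties.

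**Range-Preserving Unbiased Estimation.** Hoeffding (1984) and Jacob and Thiery (2015) study conflicts between unbiasedness and range constraints. Lemma 3.3 is a boundary argument of the kind used there. Our unbiasedness proof uses the fact that an odd function of a symmetric variable has mean zero, as in Kakwani (1967). Here the symmetry comes from the randomization and requires no assumption on the errors.

## 3. Setup and Parameters

### 3.1 Setup and Notation

The vectors $(X_i,Y_i(1),\dots,Y_i(K))$, $i\le n$, are i.i.d. with law $P$ on $\mathbb R^{d_x}\times\mathbb R^K$ and are independent of the assignments $W_1,\dots,W_n$. We observe $(X_i,W_i,Y_i)$, where $Y_i=Y_i(W_i)$. All statements are conditional on the assignments.

Fix an arm $w$. Let $\mathcal A$ be its set of units and $\mathcal C$ the set of remaining units. Write $m=|\mathcal A|$ and $\pi=m/n$, and assume $2\le m<n$. Put
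$$F(y)=P(Y(w)\le y),\qquad \gamma_y(x)=P(Y(w)\le y\mid X=x).$$
Let $\widehat F$ be the empirical distribution function of the arm. The oracle estimator in Theorem 4.4 of BOY is $\widetilde F=\widehat F+D$, where
$$
D(y)=(1-\pi)\Big\{\frac1{n-m}\sum_{i\in\mathcal C}\gamma_y(X_i)-\frac1m\sum_{i\in\mathcal A}\gamma_y(X_i)\Big\}.
$$
Its variance is $\{F(y)(1-F(y))-(1-\pi)\operatorname{Var}\gamma_y(X)\}/m$.

**Definition 3.1.** An estimator $T$, which may use the data from all arms, is *proper* if $y\mapsto T(y)$ is a distribution function for every dataset. It is *unbiased* if $E_QT(y)=Q(Y(w)\le y)$ for every $y$ and every law $Q$. We write $\mathcal U$ for the class of estimators with both properties.

Auxiliary randomization does not help, since averaging over it preserves both properties and cannot increase the variance.

**Lemma 3.2 (Variance decomposition).** Every bounded unbiased estimator satisfies
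$$\operatorname{Var}T(y)=\operatorname{Var}\widetilde F(y)+E\{T(y)-\widetilde F(y)\}^2 .$$
The same identity holds for differences across thresholds or arms.

**Lemma 3.3 (Support).** Every $T\in\mathcal U$ has the form $T(y)=\sum_{i\in\mathcal A}\omega_i1\{Y_i\le y\}$, with data-dependent weights $\omega_i\ge0$ that sum to one.

### 3.2 Parameters of Interest

In this subsection $F$ is continuous. The *cost* of unbiased and proper estimation at $P$ is
$$
\Delta_{m,n}(P)=\inf_{T\in\mathcal U}\int\operatorname{Var}_PT\,dF-\int\operatorname{Var}_P\widetilde F\,dF .
$$
The infimum includes estimators tuned to $P$, as the oracle is. They must still be proper, and unbiased under every other law.

The last integral equals $\{1-(1-\pi)\xi\}/(6m)$, where $\xi=6\int\operatorname{Var}\gamma_y(X)\,dF(y)$ is the dependence coefficient of Dette, Siburg and Stoimenov (2013) and Azadkia and Chatterjee (2021).

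The cost is governed by a different measure of dependence. Let $U=F(Y(w))$. If $U$ has a conditional density $q(t\mid X)$, put
$$\chi^2=E\int_0^1\{q(t\mid X)-1\}^2dt,$$
and otherwise put $\chi^2=\infty$. Its version at resolution $1/m$ is
$$
\chi_m^2=m^2\sup_{0<h\le1/m}\int_{\mathbb R}\operatorname{Var}\{P(t<U\le t+h\mid X)\}\,dt .
$$

**Lemma 3.4.** We have $\chi_m^2\le\min(m,\chi^2)$ and $\chi^2_m\to\chi^2$ in $[0,\infty]$. If $Y(w)$ is a function of $X$, then $\chi_m^2\ge m-1$.

## 4. Projected Regression-Adjusted Estimator

In this section $F$ may be discrete, continuous or mixed. We compute each correction on held-out units and implement it by reweighting the outcomes of the other units. The constraint on the weights then does not depend on the held-out units, so it can be imposed symmetrically.

**Splits.** Fix $\delta>0$ and an integer $k$ with
$$\delta\min(m,n-m)\le k\le\min(m/2,\,n-m).$$
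A *balanced family* is a list of pairs $(S_a,S_a')$, $a=1,\dots,N$, of $k$-element sets $S_a\subset\mathcal A$ and $S'_a\subset\mathcal C$. All units of $\mathcal A$ must appear equally often, and likewise all units of $\mathcal C$. The list of all such pairs is one example.

**Projection.** For an empirical distribution function $G$, let
$$\mathcal H(G)=\{H:\ G+H\text{ and }G-H\text{ are distribution functions}\}.$$
Equivalently, $H$ vanishes at $\pm\infty$ and $|H(y)-H(y')|\le|G(y)-G(y')|$. This set is a polytope symmetric about zero.

Fix a probability measure $\nu$ that has full support or equals $F$. Let $\Phi_G$ be the $L^2(\nu)$ projection onto $\mathcal H(G)$, which is a finite quadratic program. The projection is unique if $\nu$ gives positive mass to every interval $[y,y')$ between consecutive atoms of $G$. This holds $P$-almost surely, and we set $\Phi_G\equiv0$ otherwise.

> **Algorithm 1 (Projected regression adjustment).**
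>
> **Input:** data, a balanced family, a learner, and $\nu$.
>
> For $a=1,\dots,N$:
> 1. Fit $\widehat\gamma_{a,y}(\cdot)$, with values in $[0,1]$, without the units in $S_a\cup S'_a$.
> 2. Set $D_a(y)=\frac{1-\pi}{k}\big\{\sum_{i\in S'_a}\widehat\gamma_{a,y}(X_i)-\sum_{i\in S_a}\widehat\gamma_{a,y}(X_i)\big\}$.
> 3. Let $G_a$ be the empirical distribution function of the outcomes in $\mathcal A\setminus S_a$.
>
> **Result:** $\widehat F^{pr}=N^{-1}\sum_a\{G_a+\Phi_{G_a}(D_a)\}$.

Without the projection, the result would be $\widehat F^{adj}=\widehat F+N^{-1}\sum_aD_a$. If every fit equals $\gamma$, then $\widehat F^{adj}=\widetilde F$, and we call $\widehat F^{pr}$ the *projected oracle*.

Suppose that $L$ folds divide both $\mathcal A$ and $\mathcal C$ equally. Take $k=\min(m,n-m)/L$, use a balanced family within each fold, and use that fold's cross-fitted model. Then $\widehat F^{adj}$ is exactly the estimator of BOY, and no additional fits are needed. With two equal arms, one projection per fold suffices.

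**Theorem 4.1 (Finite-sample validity).** For every learner, $\widehat F^{pr}$ is unbiased and proper.

The proof uses only exchangeability of the units. The estimator is therefore also unbiased for the distribution of a fixed population whose units are placed in random order.

**Efficiency Gain.** Write $\|\cdot\|_{P,2}$ for the $L^2(P_X)$ norm, and define
$$
\tau_\nu^2=\max_aE\int\|\widehat\gamma_{a,y}-\gamma_y\|_{P,2}^2\,d\nu(y),\qquad
\tau^2=\max_aE\sup_y\|\widehat\gamma_{a,y}-\gamma_y\|_{P,2}^2 .
$$

**Theorem 4.2.** The following hold for every $P$. The constants depend only on $\delta$ and, in (a), on $\kappa$.

(a) Suppose that each fit is a conditional distribution function whose average over $P_X$ is, as a measure, at most $\kappa F$. Then
$$
\sup_yE\{\widehat F^{pr}(y)-\widehat F^{adj}(y)\}^2\le\frac C{m^2},\qquad
E\sup_y|\widehat F^{pr}(y)-\widehat F^{adj}(y)|\le\frac{C\log m}{m}.
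$$

(b) For every learner,
$$\int\operatorname{Var}\widehat F^{pr}d\nu\le\int\operatorname{Var}\widetilde F\,d\nu+C\Big(\frac{\tau_\nu^2}{m}+\frac1{m^2}\Big).$$

(c) If the fits are nondecreasing and right-continuous in $y$, then
$$\sqrt m\,E\sup_y|\widehat F^{pr}(y)-\widetilde F(y)|\le C\Big(\tau\sqrt{\log(e/\tau)}+\frac{\log m}{\sqrt m}\Big).$$

Part (a) allows misspecified fits and covers the projected oracle with $\kappa=1$. By part (c), monotone fits with $\tau\to0$ at any rate give the same limit process as the oracle, jointly across arms. The same then holds for Hadamard-differentiable treatment effects.

## 5. The Cost in Variance

**Theorem 5.1 (Finite-sample bounds).** There is a universal constant $C$ such that, for every $P$ with continuous $F$ and all $2\le m<n$,
$$
\frac{\pi(1-\pi)}{16}\,\frac{\chi_m^2}{m^3}\ \le\ \Delta_{m,n}(P)\ \le\ C(1-\pi)\frac{\chi_m^2}{m^3}.
$$
The upper bound is achieved by a projected oracle with $\nu=F$.

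The theorem places no restriction on the dimension of the covariates or the smoothness of $\gamma$. When $\pi$ is bounded away from zero and one, Lemma 3.4 shows that the worst-case cost has order $m^{-2}$. This order is reached when the covariates determine the outcome.

**Theorem 5.2 (Exact constant).** Fix $P$ with continuous $F$, and let $n\to\infty$ with $m/n\to\pi_w\in(0,1)$. Then
$$m^3\Delta_{m,n}(P)\to\tfrac12(1-\pi_w)\chi^2\quad\text{in }[0,\infty].$$

This gives (1). For example, if $(X,Y(w))$ is Gaussian with squared multiple correlation $R^2<1$, then $\chi^2=R^2/(1-R^2)$.

The lower bounds arise because, by Lemma 3.3, the estimate must be flat between observed outcomes while the oracle is not. When $\chi^2<\infty$, the proof shows that this is the entire cost to leading order.

## 6. Consequences

### 6.1 Probabilities of Rare Bins

The probability treatment effects of BOY compare the probabilities of bins $B=(y,y+h]$ across arms. Write $T(B)=T(y+h)-T(y)$ and $p=F(B)\in(0,1)$.

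**Proposition 6.1.** For every $P$ and every $T\in\mathcal U$,
$$\operatorname{Var}T(B)\ge(1-p)^{m-1}\operatorname{Var}\widehat F(B).$$
The projected oracle satisfies, for all bins and with $C$ depending only on $\delta$,
$$\operatorname{Var}\widehat F^{pr}(B)\le\operatorname{Var}\widetilde F(B)+\frac{C}{mp(1-p)}\operatorname{Var}\widehat F(B).$$

Thus no variance reduction survives when $mp\to0$, and all of it survives when $mp(1-p)\to\infty$. By comparison, when $X$ determines $Y(w)$, the unconstrained oracle multiplies the variance by $\pi$ for every bin.

### 6.2 Weights That Use Only Covariates

Calibration and empirical likelihood on prespecified features produce weights that do not depend on the outcomes. The next result shows that such weights cannot attain (1) when the covariates are informative and the conditional noise is bounded below.

**Proposition 6.2.** Let $F$ be continuous, and suppose that $\int\gamma_y(X)\{1-\gamma_y(X)\}dF(y)\ge s>0$ almost surely. If $T(y)=\sum_{i\in\mathcal A}\omega_i1\{Y_i\le y\}$ with real weights that depend only on covariates and assignments, then
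$$E\int(T-\widetilde F)^2dF\ge\frac{s(1-\pi)\xi}{6m(m+s)} .$$

For $T\in\mathcal U$, the left side is the excess integrated variance. When $\xi>0$ it has order at least $m^{-2}$, compared with $m^{-3}$ in (1).

## 7. Conclusion

Regression adjustment can be exactly unbiased, proper and asymptotically efficient at the same time. For continuous outcomes, the cost of the first two properties is determined by how well the covariates predict outcome bins of probability about $1/m$.

The results have several limitations. The sharp bounds concern a scalar outcome in one arm and compare oracles, so learning $\gamma$ adds the separate term bounded in Theorem 4.2(b). When $\chi^2=\infty$, we determine the order of the cost but not its leading constant. We do not treat covariate-adaptive assignment, and we have not evaluated the estimator empirically.

# Appendix

## A. Summary of Notation

The positive constants $c$ and $C$ may change between occurrences. Put $M=m-k$ and $\beta=(1-\pi)/k$. Since $(1-\pi)/\min(m,n-m)\le1/m$,
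$$
M\ge \frac m2,\qquad k\beta\le1,\qquad \beta\le\frac1{\delta m},\qquad \sigma^2:=2k\beta^2\le\frac{2(1-\pi)}{\delta m}. \tag{2}
$$

**Rank scale.** For general $F$, let $U$ be uniform on $[F(Y(w)-),F(Y(w))]$ given $(X,Y(w))$. Then $U$ is uniform on $[0,1]$ and $Y(w)=F^{-1}(U)$ almost surely. Hence $Y(w)\le y$ if and only if $U\le F(y)$.

If $F$ is continuous, the substitution $y=F^{-1}(t)$ turns the outcomes into $U_i$ and $L^2(F)$ into $L^2[0,1]$. On this scale, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2[0,1]$. Distribution functions are extended by zero to the left and by one to the right.

## B. Proofs for Section 3

**Proof of Lemma 3.2.** Let $Z$ be a bounded statistic with mean zero under every law. For $|s|<1$, define a law $Q_s$ as follows. Multiply $P_X$ by $1+s\{\gamma_y(x)-F(y)\}/n$. Multiply the conditional law of $Y(w)$ given $X=x$ by $1+s\{1\{Y(w)\le y\}-\gamma_y(x)\}/m$. Keep the conditional laws of the other potential outcomes, and make all potential outcomes independent given $X$.

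The likelihood ratio of the observed data is a polynomial in $s$ with bounded coefficients. Its linear coefficient is $\widetilde F(y)-F(y)$. Differentiating $E_{Q_s}Z=0$ at zero gives $\operatorname{Cov}_P(Z,\widetilde F(y))=0$, for every threshold and every arm.

With $\gamma$ held fixed, $\widetilde F$ is unbiased under every law. We may therefore take $Z=T(y)-\widetilde F(y)$, or any linear combination of such differences. ∎

**Proof of Lemma 3.3.** Fix a dataset. Complete each observation by setting its missing potential outcomes equal to one of the outcomes observed in arm $w$. Let $Q$ be uniform on the $n$ completed vectors.

Under $Q$, the outcome $Y(w)$ lies in the finite set $\mathcal Y_0=\{Y_i:i\in\mathcal A\}$ determined by this dataset. By unbiasedness, the mass that $T$ assigns to $\mathbb R\setminus\mathcal Y_0$ has $Q$-mean zero. This mass is nonnegative, and the dataset has positive $Q$-probability. Hence the mass is zero at that dataset. ∎

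**Proof of Lemma 3.4.** Write $p_t=P(t<U\le t+h)$, so that $p_t\le h$ and $\int p_t\,dt=h$. The variance in the definition of $\chi_m^2$ is at most $p_t$. It equals $p_t(1-p_t)$ if $X$ determines $U$. This gives both bounds involving $m$.

Let $\eta_t(x)=P(U\le t\mid X=x)-P(U\le t)$, viewed in $L^2(\mathbb R\times P_X)$. If $\chi^2<\infty$, its weak derivative in $t$ is $(q-1)1_{[0,1]}$. Its difference quotients are local averages of that derivative, so their squared norms are at most $\chi^2$ and converge to $\chi^2$.

Conversely, suppose that $\liminf\chi_m^2<\infty$. A subsequence of the difference quotients then converges weakly in $L^2$, and its limit is a weak derivative of $\eta$. Thus the law of $(U,X)$ has a square-integrable density with respect to the product of its marginals, and $\chi^2<\infty$. ∎

## C. Key Tools and Proofs for Section 4

### C.1 Key Tools

For a bounded function $D$ and an empirical distribution function $G$, adopt the convention $D(\pm\infty)=0$ and put
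$$e_D(y)=\sup_{y'\in[-\infty,\infty]}\{|D(y')-D(y)|-|G(y')-G(y)|\}.$$

**Lemma C.1.** If $\nu$ gives positive mass to every interval $[y,y')$ between consecutive atoms of $G$, then $|\Phi_G(D)-D|\le e_D$ everywhere.

*Proof.* Consider the envelope of McShane (1934),
$$\overline D(y)=\sup_{y'\in[-\infty,\infty]}\{D(y')-|G(y')-G(y)|\}.$$
It satisfies $D\le\overline D\le D+e_D$ and $|\overline D(y)-\overline D(y')|\le|G(y)-G(y')|$. It is nonnegative wherever $G\in\{0,1\}$.

Let $H=\Phi_G(D)$. Then $H\wedge\overline D$ belongs to $\mathcal H(G)$ and is pointwise at least as close to $D$ as $H$ is. Uniqueness of the projection gives $H\le\overline D\le D+e_D$. The lower bound follows by applying this to $-D$. ∎

**Lemma C.2.** Let $G$ be the empirical distribution function of $M$ independent uniform variables on $[0,1]$. Let $\mu_x$ be signed measures on $[0,1]$ with total mass zero, such that
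$$|\mu_x|([0,1])\le\kappa,\qquad \int|\mu_x|(I)\,dP_X(x)\le\kappa|I|\quad\text{for all intervals }I .$$
Put $\eta_t(x)=\mu_x((-\infty,t])$ and $D(t)=\beta\sum_{i=1}^k\{\eta_t(X'_i)-\eta_t(X_i)\}$, where the $2k$ covariates are i.i.d. and independent of $G$. Under (2), the following hold with constants depending only on $\delta$ and $\kappa$.

(i) For all $t$ and all $z>0$,
$$P\{e_D(t)>z/m\}\le Ce^{-cz},\qquad P\{\sup_te_D(t)>z/m\}\le Cme^{-cz}.$$
Here $\mu$ may be random, provided that $(\mu,G)$ is independent of the $2k$ covariates.

(ii) If $\mu$ is nonrandom, then
$$E\operatorname{dist}^2(D,\mathcal H(G))\le\frac{C(1-\pi)}m\,\Omega,\qquad
\Omega=\sup_{0<s\le1/m}\int_{\mathbb R}\operatorname{Var}(\eta_{t+s}(X)-\eta_t(X))\,dt .$$

*Proof.* Let $h=1/m$ and $\theta\in(0,h]$, and put $t_j=jh-\theta$ for $0\le j\le m+1$. Then $D(t_0)=D(t_{m+1})=0$. Define cells $I_0=(-\infty,t_1)$, $I_{m+1}=[t_{m+1},\infty)$, and $I_j=[t_j,t_{j+1})$ otherwise.

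For two indices at distance $r=|j-l|$, let $Z_{jl}=D(t_l)-D(t_j)$. Let $\Gamma_{jl}$ be the $G$-mass of the cells strictly between $I_j$ and $I_l$. These cells have uniform probability at least $(r-2)h$, so the binomial Chernoff bound gives
$$P(\Gamma_{jl}<rh/4)\le Ce^{-cr}. \tag{3}$$
Given $(\mu,G)$, the variable $Z_{jl}$ is a sum of independent centered terms bounded by $Ch$. Its variance is
$$s_{jl}^2=\sigma^2\operatorname{Var}(\eta_{t_l}(X)-\eta_{t_j}(X))\le\sigma^2\kappa^2rh\le Crh^2. \tag{4}$$

*Part (i).* On $I_j$ we have $|D-D(t_j)|\le V_j$, where
$$V_j=\beta\sum_i(|\mu_{X'_i}|+|\mu_{X_i}|)(I_j).$$
Given $(\mu,G)$, this is a sum of independent terms in $[0,Ch]$ with total mean at most $Ch$. Moreover,
$$\sup_{t\in I_j}e_D(t)\le\max_l\{|Z_{jl}|+V_j+V_l-\Gamma_{jl}\}.$$
Bernstein's inequality gives, for $v>0$,
$$P\{|Z_{jl}|+V_j+V_l>vh\mid\mu,G\}\le Ce^{-cv^2/(r+v)} .$$
Use $v=z+r/4$ when $\Gamma_{jl}\ge rh/4$. Otherwise use $v=z$ together with (3). The $l$th term of the maximum then exceeds $zh$ with probability at most $Ce^{-c(r+z)}$. Summing over $l$ gives the first claim, and summing also over $j$ gives the second.

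*Part (ii).* Let $D^\circ$ equal $D(t_j)$ on $I_j$. By Lemma C.1,
$$\operatorname{dist}^2(D^\circ,\mathcal H(G))\le h\sum_j\sum_{l\ne j}Z_{jl}^2\,1\{|Z_{jl}|>\Gamma_{jl}\}.$$
Rosenthal's inequality and (4) give
$$EZ_{jl}^{10}\le C(s_{jl}^{10}+h^8s_{jl}^2)\le Cs_{jl}^2r^4h^8.$$
By (3) and the independence of $Z_{jl}$ and $\Gamma_{jl}$,
$$E\big[Z_{jl}^21\{|Z_{jl}|>\Gamma_{jl}\}\big]\le Cs_{jl}^2e^{-cr}+\frac{EZ_{jl}^{10}}{(rh/4)^8}\le Cs_{jl}^2r^{-4}.$$

Now average over $\theta$ uniform on $(0,h]$. For each sign, the average of $h\sum_js^2_{j,j\pm r}$ is at most
$$\sigma^2\int\operatorname{Var}(\eta_{t+rh}(X)-\eta_t(X))\,dt\le\sigma^2r^2\Omega,$$
by the triangle inequality. Summing over $r$ bounds the average of $E\operatorname{dist}^2(D^\circ,\mathcal H(G))$ by $C\sigma^2\Omega$. The average of $E\|D-D^\circ\|^2$ is
$$\frac{\sigma^2}h\int_0^h\!\int_0^1\operatorname{Var}(\eta_t(X)-\eta_{t-s}(X))\,dt\,ds\le\sigma^2\Omega .$$
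The triangle inequality and (2) complete the proof. ∎

### C.2 Proof of Theorem 4.1

Each $G_a+\Phi_{G_a}(D_a)$ is a distribution function, and so is their average.

Under any law, $G_a$ is unbiased. Exchanging the units of $S_a$ with those of $S'_a$ preserves the joint law. It leaves $G_a$ and $\widehat\gamma_a$ unchanged and replaces $D_a$ by $-D_a$. Since $\mathcal H(G_a)$ is symmetric, $\Phi_{G_a}$ is odd. It is also bounded, so $E\Phi_{G_a}(D_a)(y)=0$. ∎

### C.3 Proof of Theorem 4.2

*Part (a).* Apply the randomized rank transformation of Appendix A, defined by $F$, to a draw from the fitted law at $x$. Call the resulting law $\lambda_x$. Its average over $P_X$ is at most $\kappa$ times Lebesgue measure.

The average fitted law is dominated by $F$, so applying $F^{-1}$ still recovers the draw almost surely. Therefore $\widehat\gamma_{a,y}(x)=\lambda_x([0,F(y)])$ for almost every $x$ and all $y$.

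It follows that $D_a$ and $G_a$ are the compositions with $F$ of the objects in Lemma C.2, with $\mu_x=\lambda_x-\mathrm{Leb}$ and constant $\kappa+1$. Composition can only reduce the supremum that defines $e_D$. By Lemma C.1,
$$|\widehat F^{pr}-\widehat F^{adj}|\le N^{-1}\sum_ae_{D_a}.$$
Integrating the tail bounds of Lemma C.2(i) proves both claims.

*Part (b).* Let $D_a^0$ be $D_a$ computed with $\gamma$. Projection onto a convex set is nonexpansive, so
$$
\|\widehat F^{pr}-\widetilde F\|_{L^2(\nu)}\le\frac1N\sum_a\big\{\|D_a-D^0_a\|_{L^2(\nu)}+\|e_{D_a^0}\|_{L^2(\nu)}\big\}.
$$
Conditioning on the fit shows that the first norm has second moment at most $\sigma^2\tau_\nu^2$. By the proof of (a), the second has second moment at most $C/m^2$. Apply (2) and Lemma 3.2.

*Part (c).* Lemma C.1 and the inequality $e_{D_a}\le e_{D^0_a}+2\|D_a-D_a^0\|_\infty$ give
$$\|\widehat F^{pr}-\widetilde F\|_\infty\le\frac1N\sum_a\big\{\|e_{D^0_a}\|_\infty+3\|D_a-D_a^0\|_\infty\big\}.$$
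The first term has mean at most $C\log m/m$.

For the second, condition on the fit. A family of $[0,1]$-valued functions that is monotone in $y$ is covered by $C\epsilon^{-2}$ brackets of $L^2$ size $\epsilon$, obtained by cutting at the quantiles of its mean. The class $\{\widehat\gamma_{a,y}-\gamma_y\}$ therefore has bracketing integral at most $J(\epsilon)=C\epsilon\sqrt{\log(e/\epsilon)}$.

For functions bounded by one with $L^2$ norms at most $\epsilon$, Lemma 19.36 of van der Vaart (1998) bounds the expected supremum of the empirical process of $k$ observations by $C\{J(\epsilon)+J(\epsilon)^2/(\epsilon^2\sqrt k)\}$. Take $\epsilon=m^{-1}\vee\sup_y\|\widehat\gamma_{a,y}-\gamma_y\|_{P,2}$. Then
$$E[\|D_a-D_a^0\|_\infty\mid\widehat\gamma_a]\le C\{\beta\sqrt k\,J(\epsilon)+\beta\log m\}.$$
The function $J$ is increasing and concave on $(0,1]$. Jensen's inequality and (2) give the result. ∎

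## D. Proofs for Section 5

We work on the rank scale. By Lemma 3.2,
$$\Delta_{m,n}(P)=\inf_{T\in\mathcal U}E\|T-\widetilde F\|^2.$$

### D.1 Proof of Theorem 5.1

*Lower bound.* Let $T\in\mathcal U$ and $R=T-\widetilde F$, which vanishes outside $[0,1]$. Fix $h\le1/m$, and write $v(t)=\operatorname{Var}\{P(t<U\le t+h\mid X)\}$.

With probability at least $(1-1/m)^m\ge1/4$, no outcome of arm $w$ lies in $(t,t+h]$. On that event, Lemma 3.3 gives
$$R(t+h)-R(t)=-\{D(t+h)-D(t)\}.$$
Given the data of arm $w$, the right side has variance $(n-m)v(t)/n^2=\pi(1-\pi)v(t)/m$. Hence
$$4E\|R\|^2\ge E\int_{\mathbb R}\{R(t+h)-R(t)\}^2dt\ge\frac{\pi(1-\pi)}{4m}\int_{\mathbb R}v(t)\,dt .$$
Take the supremum over $h$.

*Upper bound.* Use the projected oracle with $\nu=F$ and $k=\min(\lfloor m/2\rfloor,n-m)$, so that $\delta=1/3$ is admissible. By convexity,
$$\|\widehat F^{pr}-\widetilde F\|^2\le N^{-1}\sum_a\operatorname{dist}^2(D_a,\mathcal H(G_a)).$$
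Apply Lemma C.2(ii), with $\mu_x$ equal to the conditional law of $U$ minus Lebesgue measure. Here $\kappa=2$ and $\Omega=\chi_m^2/m^2$. ∎

### D.2 Proof of Theorem 5.2

If $\chi^2=\infty$, the claim follows from Theorem 5.1 and Lemma 3.4. Assume $\chi^2<\infty$. Fix $\delta\in(0,1/4)$, let $k=\lceil\delta\min(m,n-m)\rceil$, and take any balanced family. Constants may depend on $\delta$.

**Step 0 (Notation).** The $m$ outcomes of the arm cut $[0,1]$ into gaps. Let $\Pi$ subtract from a function its average on each gap. Let $\Pi_a$ do the same for the $M$ outcomes in $\mathcal A\setminus S_a$.

For $m$ uniform points, let $\ell(t)$ be the length of the gap containing $t$, and let $\ell^*$ be the largest gap length. For each fixed $p\ge1$,
$$E\ell(t)^p\le C_pm^{-p},\qquad E(\ell^*)^p\le C_p(\log m/m)^p,\qquad m^2E\ell(t)^2\to6\quad(0<t<1). \tag{5}$$
These facts follow because an interval of length $s$ is empty with probability $(1-s)^m$. In particular, $m\ell(t)$ converges in law to a sum of two independent standard exponentials.

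Let $f\in L^2([0,1]\times P_X)$ satisfy $Ef(t,X)=0$ for almost every $t$, and denote its norm by $\|f\|_2$. Write $D^f$ and $D_a^f$ for the contrasts $D$ and $D_a$ built from
$$\eta^f_t(x)=\int_0^tf(s,x)\,ds.$$
The oracle contrasts correspond to $f_0=q-1$. Let $f_J$ be the average of $f_0$ in $t$ over each of $J$ equal intervals. Then $|f_J|\le J$ and $\|f_0-f_J\|_2\to0$.

**Step 1 (Continuity in $f$).** We claim that
$$E\|\Pi D^f\|^2+E\|\Pi_aD_a^f\|^2\le C\|f\|_2^2/m^3. \tag{6}$$
The Poincaré inequality on each gap gives $\|\Pi g\|^2\le\int\ell(t)^2g'(t)^2dt$, and likewise for $\Pi_a$. Independence and (5) then handle $D^f_a$ and the part of $D^f$ that comes from $\mathcal C$.

For the part that comes from $\mathcal A$, fix $t$ and write $f_i=f(t,X_i)$. Let $\ell_{-i}$ and $\ell_{-ij}$ be the gap lengths at $t$ after deleting the indicated points. Since $\ell\le\ell_{-i}$,
$$E[\ell^2f_i^2]\le Cm^{-2}Ef_i^2.$$
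For $i\ne j$, independence and centering give
$$E[\ell^2f_if_j]=E[(\ell^2-\ell_{-i}^2-\ell_{-j}^2+\ell_{-ij}^2)f_if_j].$$
The expression in parentheses is at most $2\ell_{-ij}^2$ in absolute value. It vanishes unless both $U_i$ and $U_j$ fall in the gap of length $\ell_{-ij}$. Condition on that gap, and apply the Cauchy–Schwarz inequality separately to units $i$ and $j$. This yields
$$|E[\ell^2f_if_j]|\le2E\ell_{-ij}^3\,Ef_i^2\le Cm^{-3}Ef_i^2 .$$
Therefore $E[\ell^2(m^{-1}\sum_{i\in\mathcal A}f_i)^2]\le Cm^{-3}Ef(t,X)^2$. Integrating over $t$ proves (6).

**Step 2 (Piecewise linear contrasts).** Fix $J$ and take $f=f_J$. Then $D_a^f=\sum_{j\le J}\zeta_{aj}\phi_j$, where $\phi_j$ is the integral of the indicator of the $j$th interval. The slopes are sums of bounded centered terms, so $E|\zeta_{aj}|^p=O(m^{-p/2})$ for every $p$.

Resampling one outcome changes $\langle\Pi_a\phi_j,\Pi_b\phi_l\rangle$ by at most $C(\ell^*)^3$. Here $\ell^*$ is the largest gap in either configuration with that outcome deleted. Indeed, both functions are bounded by $\ell^*$, and each changes on at most two such gaps. By (5) and the Efron–Stein inequality, the inner product has variance $O(m^{-5}\log^6m)$.

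Replace each of these inner products by its mean in $E\langle\Pi_aD^f_a,\Pi_bD^f_b\rangle$. By the Cauchy–Schwarz inequality, the error is $O(m^{-7/2}\log^3m)$. With $X^*$ an independent copy of $X$, we obtain, uniformly in $a$ and $b$,
$$E\langle\Pi_aD^f_a,\Pi_bD^f_b\rangle=\rho_{ab}\,E\langle\Pi_a\eta^f(X^*),\Pi_b\eta^f(X^*)\rangle+o(m^{-3}), \tag{7}$$
where $\rho_{ab}=\beta^2(|S_a\cap S_b|+|S'_a\cap S'_b|)\ge0$. Balance gives
$$N^{-2}\sum_{a,b}\rho_{ab}=(1-\pi)^2\Big(\frac1m+\frac1{n-m}\Big)=\frac{1-\pi}{m}.$$

A function with slope $z$ on a gap of length $\ell$ contributes $z^2\ell^3/12$ to the squared residual norm. The gaps containing one of the $J-1$ knots contribute $O(m^{-3})$ in expectation. By (5) and dominated convergence,
$$E\|\Pi_a\eta^f(X^*)\|^2=\frac{\|f\|_2^2}{2M^2}+o(m^{-2}).$$
By the Cauchy–Schwarz inequality, this also bounds the expectation on the right of (7).

The same computation applies to $\Pi D^f$, with $(1-\pi)/m$ in place of $\rho_{ab}$ and $m$ in place of $M$. Since $M\ge(1-\delta)m-1$, we conclude that
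$$
m^3E\|\Pi D^f\|^2\to\frac{(1-\pi_w)\|f\|_2^2}{2},\qquad
\limsup m^3E\Big\|\frac1N\sum_a\Pi_aD_a^f\Big\|^2\le\frac{(1-\pi_w)\|f\|_2^2}{2(1-\delta)^2}. \tag{8}
$$
By (6), both statements extend to $f=f_0$ on letting $J\to\infty$.

**Step 3 (Lower bound).** For $T\in\mathcal U$, Lemma 3.3 shows that $T-\widehat F$ is constant on each gap. Hence $\|T-\widetilde F\|\ge\|\Pi D^{f_0}\|$, and (8) gives
$$\liminf m^3\Delta_{m,n}(P)\ge\tfrac12(1-\pi_w)\chi^2.$$

**Step 4 (The jump constraints are negligible).** Write $D_a=D_a^{f_0}$ and $\mathcal H_a=\mathcal H(G_a)$. Elements of $\mathcal H_a$ are constant on the gaps of $G_a$. By orthogonality,
$$\|\Phi_{G_a}(D_a)-D_a+\Pi_aD_a\|^2=\operatorname{dist}^2(D_a,\mathcal H_a)-\|\Pi_aD_a\|^2. \tag{9}$$
The expectation of (9) does not depend on $a$. We show that it is $o(m^{-3})$.

Fix $J$. Let $H$ equal the average of $D_a^{f_J}$ on each interior gap, and zero on the two end gaps. Since $D_a^{f_J}$ vanishes at $0$ and $1$, every jump of $H$ is at most $2\ell^*\max_j|\zeta_{aj}|$ in absolute value. By the moment bounds above and Markov's inequality, this is at most $1/(2M)$ outside an event of probability $O(m^{-4})$. Outside that event $H\in\frac12\mathcal H_a$, and on it we use $\|D_a^{f_J}\|\le1$.

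Setting $H$ to zero on the end gaps adds at most $2(\ell^*)^3\max_j\zeta_{aj}^2$ to the squared error. This quantity has mean $o(m^{-3})$. Thus
$$E\operatorname{dist}^2(D_a^{f_J},\tfrac12\mathcal H_a)\le E\|\Pi_aD_a^{f_J}\|^2+o(m^{-3}).$$

Next apply Lemma C.2(ii) to the signed measure with density $2(f_0-f_J)$. Both $1+f_0$ and $1+f_J$ are conditional densities with mean one over $X$, so $\kappa=4$ is admissible. Also $\Omega\le4\|f_0-f_J\|_2^2/m^2$. Hence
$$E\operatorname{dist}^2(D_a-D_a^{f_J},\tfrac12\mathcal H_a)\le C\|f_0-f_J\|_2^2/m^3,$$
with $C$ independent of $J$.

Convexity gives $\frac12\mathcal H_a+\frac12\mathcal H_a=\mathcal H_a$. Combining the last two displays with (6),
$$\{E\operatorname{dist}^2(D_a,\mathcal H_a)\}^{1/2}\le\{E\|\Pi_aD_a\|^2\}^{1/2}+\{C\|f_0-f_J\|_2+o(1)\}m^{-3/2}.$$
By (6), $E\|\Pi_aD_a\|^2=O(m^{-3})$. Letting $m\to\infty$ and then $J\to\infty$ proves the claim.

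**Step 5 (Upper bound).** By Step 4, the projected oracle with $\nu=F$ satisfies
$$E\Big\|\widehat F^{pr}-\widetilde F+\frac1N\sum_a\Pi_aD_a\Big\|^2=o(m^{-3}).$$
Then (8) gives
$$\limsup m^3\Delta_{m,n}(P)\le\frac{(1-\pi_w)\chi^2}{2(1-\delta)^2}.$$
Let $\delta\to0$. ∎

## E. Proofs for Section 6

**Proof of Proposition 6.1.** By Lemma 3.3, $T(B)=0$ whenever the arm has no outcome in $B$. This event has probability $z=(1-p)^m$. The Cauchy–Schwarz inequality gives $p^2\le(1-z)E[T(B)^2]$. Since $1-z\le mp$,
$$\operatorname{Var}T(B)\ge\frac{p^2z}{1-z}\ge\frac{pz}m=(1-p)^{m-1}\operatorname{Var}\widehat F(B).$$
For the projected oracle, Lemma 3.2 and Theorem 4.2(a) bound the excess variance by $C/m^2$. The second claim follows from $\operatorname{Var}\widehat F(B)=p(1-p)/m$. ∎

**Proof of Proposition 6.2.** Put $b_i=\omega_i-1/m$ and $z=\|\sum_{i\in\mathcal A}b_i\gamma_\cdot(X_i)\|$. Since $0\le\gamma\le1$, we have $z^2\le m\sum_ib_i^2$. Splitting the conditional second moment into variance and squared mean gives
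$$
E[\|T-\widetilde F\|^2\mid X_1,\dots,X_n]\ge s\sum_ib_i^2+(\|D\|-z)^2\ge\frac{sz^2}m+(\|D\|-z)^2\ge\frac{s}{m+s}\|D\|^2 .
$$
Finally, $E\|D\|^2=(1-\pi)\xi/(6m)$. ∎
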